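# Random Shallow ReLU Networks Can Match Trained Networks in the Uniform Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many adaptive controllers use a shallow ReLU network whose hidden layer is drawn at random and then frozen. Lamperski and Lekang showed that $m$ such neurons give $L_\infty$ error $O(m^{-1/2})$ for functions on $\mathbb R^n$ whose Fourier transform decays like $\|\omega\|^{-n-3}$. Later work reached $m^{-1/2-3/(2n)}$ in $L_2$, which is the limit for evenly spread hidden parameters. We construct a single sampling density, independent of the target, its smoothness and the width, that passes this limit. For $n\ge4$, independent samples from it achieve $L_\infty$ error $m^{-1/2-3/n}$ on the same class, up to logarithms and with high probability. Even fully trained networks cannot have a larger exponent. For $n=2,3$ we obtain the exponents $7/4$ and $4/3$. In every dimension, the same density gives the optimal exponent $2$ for sufficiently smooth targets. We apply the result to model reference adaptive control.

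## I. Introduction

A network with a frozen hidden layer is linear in its remaining parameters, which makes it convenient for adaptive control [1]. Stability proofs then need some choice of those parameters to approximate an unknown nonlinearity uniformly on a ball. Lamperski and Lekang [2] proved that a random hidden layer has this property. Their theorem assumes $|\hat f(\omega)|=O((1+\|\omega\|)^{-k})$ with $k\ge n+3$, allows any sampling density that is bounded below, and gives error $O(m^{-1/2})$. It leaves open how fast the error can decay, and how much is lost by not training the hidden layer.

Our main result answers both questions for $k=n+3$ and $n\ge 4$. With a suitable fixed density the error is $m^{-1/2-3/n}$ up to logarithms, and training gains at most logarithmic factors in the worst case over the class. The theorem covers all $n\ge1$ and $k>n+2$, with an exponent that is always within $1/(2n)$ of the best possible one.

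The density clusters the weights near spherical designs, so that many neurons have almost the same direction. This alone falls short of the optimal rate by a factor $m^{1/(2n)}$, because the variance of the sampling error can peak on a small set. The main technical step bounds the size of that set and cuts the error out there. The removed piece becomes a new, smaller target for fresh neurons.

In the control application of [2], the width needed for accuracy $\epsilon_0$ drops from order $\epsilon_0^{-2}$ to $\epsilon_0^{-2n/(n+6)}$, up to logarithms, when $n\ge4$.

Uniform bounds for random ReLU networks also appear in [3], [4]. Stratified sampling gives faster uniform rates, such as $m^{-1/2-1/(n+1)}$ [5].

The closest works are [6] and [7]. Liu, Mao and Xu [6] obtain $L_2$ error $(m/\log m)^{-1/2-3/(2n)}$ from uniform samples. He and Tian [7] combine deterministic and random neurons to obtain $L_p$ error $m^{-1/2-(1+1/p)/n}$ for $2\le p<\infty$. Those results apply to larger function classes. However, for antipodally quasi-uniform hidden parameters, no amount of additional smoothness improves the exponent $1/2+3/(2n)$ [8].

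For trained networks, the uniform exponent $1/2+3/(2n)$ is known on the variation space [9]. Siegel and Xu [10] prove higher-order $L_2$ rates. These give every exponent below $1/2+5/(2n+2)$ when $k=n+3$, and reach $2$ for very smooth targets. For $k=n+3$ and $n\ge2$, our exponent exceeds all those listed for this class, and it holds in $L_\infty$ with an untrained hidden layer.

Several ingredients have precedents. Ridge decompositions through spherical quadrature go back to Petrushev [11]. Interpolating between neurons and sampling only the residual is used in [12] and [7]. Randomizing, removing peaks and iterating is in the spirit of de Leeuw, Kahane and Katznelson [13]. Our lower bound is a standard count of sign patterns.

Section II fixes notation. Section III states and proves the approximation results, Section IV gives the application, and Section V lists open problems.

## II. Notation

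The Euclidean norm is $\|\cdot\|$, and $\langle z\rangle=1+\|z\|$. The closed ball of radius $R$ about the origin is $B(R)$, and $B=B(1)$. We write $\|f\|_E=\sup_E|f|$ for a set $E$, and $\|f\|_p$ for the Lebesgue norm. Random samples are bold. A *dyadic* number is one of $1,2,4,\dots$, and sums over $\lambda,\mu,p$ run over dyadic numbers.

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $n$ and $k$, and $X\asymp Y$ if also $Y\lesssim X$. The proofs use an integer $M$, assumed larger than such a constant, together with
$$\Lambda=M^{1/n},\qquad L=\log M.$$
We write $X\preceq Y$ if $X\lesssim L^CY$.

## III. Approximation by Randomized ReLUs

### A. Background

Let $\sigma(t)=\max\{0,t\}$. A network and its size are
$$\Phi(x)=a^\top x+b+\sum_{i=1}^mc_i\sigma(\alpha_i^\top x-t_i),\qquad \operatorname{size}(\Phi)=\|a\|+|b|+\sum_{i=1}^m|c_i|.\tag{1}$$

Throughout, $k>n+2$. Let $\mathcal F_k(\rho)$ be the set of real functions
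$$f(x)=(2\pi)^{-n}\int e^{\mathrm i\omega^\top x}\hat f(\omega)\,d\omega\quad\text{with}\quad|\hat f(\omega)|\le\rho\langle\omega\rangle^{-k}.$$
Up to a constant factor in $\rho$, this is the smoothness condition of [2]. Let $\mathcal F$ consist of the functions in $\bigcup_\rho\mathcal F_k(\rho)$ with continuous $\hat f$. Fix $\chi_0\in C_c^\infty$, supported in $B(2)$ and equal to $1$ on $B$.

Fix a smooth even function $\phi:\mathbb R\to[0,1]$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Put $\hat\psi_1=\phi$, and $\hat\psi_\mu(u)=\phi(u/\mu)-\phi(2u/\mu)$ for dyadic $\mu\ge2$. These are supported in $I_1=[-2,2]$ and $I_\mu=\{\mu/2\le|u|\le2\mu\}$, respectively.

Let $A_{n-1}$ be the area of $\mathbb S^{n-1}$, and let $U_\infty$ be the uniform distribution on $\mathbb S^{n-1}$. For each dyadic $\ell$ there is a *spherical design* $D_\ell\subset\mathbb S^{n-1}$ with the following properties:

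- $\#D_\ell\asymp\ell^{n-1}$, and distinct points are at distance $\gtrsim1/\ell$.
- The uniform distribution $U_\ell$ on $D_\ell$ gives every polynomial of degree at most $\ell$ the same integral as $U_\infty$.

For $n\ge3$ this is [14, Theorem 1]. For $n=2$ take $\ell+1$ equally spaced points, and for $n=1$ take $\{\pm1\}$.

For $\ell$ dyadic or infinite, and every $\omega\in\mathbb R^n$,
$$U_\ell\{\alpha:\operatorname{dist}(\omega,I_\mu\alpha)\le r\}\lesssim(r/\mu)^{n-1}\quad\text{if } r\gtrsim\max\{1,\mu/\ell\}.\tag{2}$$
This is trivial if $\mu=1$ or $r\ge\mu/4$. Otherwise such an $\alpha$ lies within $4r/\mu$ of $\pm\omega/\|\omega\|$, and (2) follows from separation, or from the area of a cap if $\ell=\infty$.

### B. Approximation with Random ReLU Networks

Define a density $P_*$ on $\mathbb S^{n-1}\times[-R,R]$ by the following procedure. The bias $\boldsymbol t$ is uniform and independent of the weight $\boldsymbol\alpha$. With probability $1/2$, the weight is uniform. Otherwise:

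1. Draw independent integers $j,l\ge1$, with probabilities $\frac1{j(j+1)}$ and $\frac1{l(l+1)}$.
2. Draw $\boldsymbol\theta$ uniformly from $D_{2^j}$.
3. Draw $\boldsymbol\alpha$ uniformly from the cap $\{\alpha\in\mathbb S^{n-1}:\|\alpha-\boldsymbol\theta\|\le2^{-l}\}$.

This density depends only on $n$ and $R$. It is at least $1/(4RA_{n-1})$, so it is among the densities allowed in [2].

Set $k_n=2n-\frac32+\frac2n$ and
$$\gamma=\begin{cases}\dfrac kn-\dfrac12&\text{if }n\ge4\text{ and }k\le k_n,\\[2mm]\min\left\{\dfrac kn-\dfrac12-\dfrac1{2n},\ 2\right\}&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 1.** *Let $n\ge1$, $k>n+2$, $R>0$ and $\kappa\in(0,1]$. There are constants $C_1=C_1(n,k,R,\kappa)$ and $C_2=C_2(n,k)$ with the following property. Let $P\ge\kappa P_*$ be a probability density, and let $(\boldsymbol\alpha_i,\boldsymbol t_i)_{i=1}^m$, $m\ge2$, be independent samples from $P$. For each $f\in\mathcal F_k(\rho)$ and $\nu\in(0,1)$, with probability at least $1-\nu$ there is a network $\Phi$ with these hidden parameters such that $\operatorname{size}(\Phi)\le C_1\rho$ and*
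$$\|f-\Phi\|_{B(R)}\le C_1\rho\,(\log m)^{C_2}\left(\frac{\log(2/\nu)}m\right)^{\gamma}.$$

The next bound applies to all networks, including those whose hidden layer depends on $f$.

**Theorem 2.** *There is $c=c(n,k,R)>0$ such that for every $m\ge2$, some $f\in\mathcal F_k(\rho)$ satisfies*
$$\|f-\Phi\|_{B(R)}\ge c\rho\max\left\{m^{-(k/n-1/2)}(\log m)^{-k/n},\ m^{-2}\right\}$$
*for every network $\Phi$ of the form (1).*

Since $k_n\ge n+3$ for $n\ge4$, the two theorems give the following.

**Corollary 1.** *If $n\ge4$ and $k=n+3$, sampling from $P_*$ achieves the exponent $\frac12+\frac3n$. If $n\ge1$ and $k\ge(5n+1)/2$, it achieves the exponent $2$. In both cases, no choice of hidden parameters achieves a larger exponent on $\mathcal F_k(\rho)$.*

For $k=n+3$, the exponents compare as follows.

| | $n=1$ | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|---|
| [2], in $L_\infty$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
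| [6], in $L_2$ | $2$ | $5/4$ | $1$ | $1/2+3/(2n)$ |
| Theorem 1, in $L_\infty$ | $2$ | $7/4$ | $4/3$ | $1/2+3/n$ |
| Limit from Theorem 2 | $2$ | $2$ | $3/2$ | $1/2+3/n$ |

**Remark 1.** Theorem 1 asks more of $P$ than a positive lower bound, but any density qualifies once it is mixed with a fraction $\kappa$ of $P_*$. As in [2], the good event may depend on $f$. Unlike [2], we do not give explicit constants, and we bound the sum of the $|c_i|$ rather than each one.

The proof of Theorem 1 splits $f$ by frequency. A piece of frequency $\lambda\le\Lambda$ is represented with about $\lambda^{n-1}$ directions, each carrying about $M/\lambda^{n-1}$ biases. Subsection D splits the sampling error into a uniformly small part and a part that is small in a Fourier norm $\|\cdot\|_*$. Subsection E shows that uniform samples approximate any function of small $\|\cdot\|_*$ norm, which also takes care of the frequencies above $\Lambda$. Subsection F treats the pieces with $\lambda\le\Lambda$. In Subsections C–F we take $R=1$.

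### C. Integral Representation

Let $Q_\ell$ be the product of $U_\ell$ and the uniform distribution on $[-1,1]$. For $f\in\mathcal F$, define the real functions
$$F(\alpha,y)=\frac{A_{n-1}}{2(2\pi)^n}\int_{\mathbb R}|u|^{n-1}\hat f(u\alpha)e^{\mathrm iuy}\,du,\qquad g=2\partial_y^2F,$$
and put $f^{(\ell)}(x)=\int F(\alpha,\alpha^\top x)\,U_\ell(d\alpha)$. The Fourier transform of $g$ in its second variable satisfies $|\hat g(\alpha,u)|\asymp|u|^{n+1}|\hat f(u\alpha)|$. The following is a variant of the representation in [2].

**Lemma 1.** *We have $f^{(\infty)}=f$. For each $\ell$ there are $a,b$ such that, for $x\in B$ and $(\boldsymbol\alpha,\boldsymbol t)\sim Q_\ell$,*
$$f^{(\ell)}(x)=a^\top x+b+\mathbb E\big[g(\boldsymbol\alpha,\boldsymbol t)\sigma(\boldsymbol\alpha^\top x-\boldsymbol t)\big],$$
*and $\|a\|+|b|\lesssim\iint\langle u\rangle|u|^{n-1}|\hat f(u\alpha)|\,du\,U_\ell(d\alpha)$.*

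*Proof.* The first claim is Fourier inversion in polar coordinates. Since $k>n+2$, the function $F(\alpha,\cdot)$ has two bounded continuous derivatives. For $|y|\le1$, Taylor's formula gives
$$F(\alpha,y)=F(\alpha,-1)+(y+1)\partial_yF(\alpha,-1)+\frac12\int_{-1}^1g(\alpha,t)\sigma(y-t)\,dt.$$
Set $y=\alpha^\top x$ and integrate in $\alpha$. ∎

### D. Splitting the Sampling Error

A *batch* from $Q_\ell$ consists of $M$ independent samples $(\boldsymbol\alpha_i,\boldsymbol t_i)$. Given $g$ and a measurable family $K=(K_{\alpha,t})$ of real functions on $\mathbb R$, define
$$X_i(x)=\frac{g(\boldsymbol\alpha_i,\boldsymbol t_i)}MK_{\boldsymbol\alpha_i,\boldsymbol t_i}(\boldsymbol\alpha_i^\top x),\qquad e[K]=\sum_{i=1}^M(\mathbb EX_i-X_i),\qquad V=M\,\mathbb EX_1^2.$$

Suppose that each $K_{\alpha,t}$ is bounded by $H$ and is $H'$-Lipschitz. For nonrandom $E\subset B$ and $\beta>0$,
$$\mathbb E\|e[K]\|_E\lesssim L\Big(\|V\|_E^{1/2}+\frac{H\beta}M\Big)+H\,\mathbb E\big[|g|1_{|g|>\beta}\big]+M^{-5}H'\,\mathbb E|g|.\tag{4}$$
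To see this, replace $E$ by an $M^{-5}$-net in $E$ with $O(M^{5n})$ points, at the cost of the last term. Discarding the summands with $|g|>\beta$ costs the middle term. The remaining summands are bounded by $H\beta/M$ and have total variance at most $V$. Bernstein's inequality and a union bound give the first term.

If $H'\lesssim1$, then $|K_{\alpha,t}-\sum_{\mu\le M^3}K_{\alpha,t}*\psi_\mu|\lesssim M^{-3}$, and so
$$\mathbb E\Big\|e[K]-\sum_{\mu\le M^3}e[K*\psi_\mu]\Big\|_B\lesssim M^{-3}\,\mathbb E|g|.\tag{5}$$
We can therefore treat one frequency $\mu$ at a time.

Define
$$w(\omega)=\Lambda^{-(n+3)/2}\langle\omega\rangle^{(3n+6)/4}\langle\omega/\Lambda\rangle^{1/2},\qquad\|f\|_*=\|w\hat f\|_4,\qquad\Omega(z)=z^{(n+3)/2}\langle z\rangle^{1/2}.$$
We use the same formula for $w$ at scalar arguments. For $\mu\ge1$ we have $w(\mu)\asymp\mu^{n/4}\Omega(\mu/\Lambda)$.

The next lemma assumes that, for some $G>0$,
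$$\int\|g(\alpha,\cdot)\|_2^4\,dU_\ell\le G^4,\qquad\int\|g(\alpha,\cdot)\|_4^4\,dU_\ell\le\Lambda G^4,\qquad\operatorname{supp}\hat g(\alpha,\cdot)\subset[-\ell/2,\ell/2].\tag{6}$$
In particular, $\mathbb E|g|\le(\mathbb Eg^2)^{1/2}\le G$. It also assumes that, for some dyadic $\mu\le M^3$, some $H>0$ and some $d\ge1/\mu$,
$$|K_{\alpha,t}(y)|\le H\langle(y-t)/d\rangle^{-2},\qquad|\hat K_{\alpha,t}|\le H(d/\mu)^{1/2}1_{I_\mu}.\tag{7}$$

**Lemma 2.** *Assume (6) and (7). Put $e=e[K]$ and $v=GH\sqrt{d/M}$.*

*(a) We have $\mathbb E\|e\|_B\lesssim Lv\sqrt\mu$.*

*(b) If $\mu\le\min\{\ell,\Lambda\}$, then $\mathbb E\|\chi_0e\|_*\lesssim\Omega(\mu/\Lambda)v$.*

*(c) If $n\ge4$ and $\tau\ge\max\{1,\mu/\ell,\mu/\Lambda\}$, there is a nonrandom real $\chi\in C_c^\infty$ with*
$$\mathbb E\|(1-\chi)e\|_B\lesssim L^2v\sqrt\tau,\qquad\mathbb E\|\chi e\|_*\lesssim L\,\Omega(\mu/\Lambda)\,v\,\tau^{-(n-1)/2}.$$

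*Proof.* Put $s(\alpha)=\|g(\alpha,\cdot)\|_2^2/G^2$, so that $\int s^2\,dU_\ell\le1$.

*Step 1: A uniform bound.* Each $K_{\alpha,t}$ is bounded by $H$ and has spectrum in $[-2\mu,2\mu]$, so it is $2\mu H$-Lipschitz. Apply (4) with $\beta=(M\Lambda)^{1/4}G$. Then $\mathbb E[|g|1_{|g|>\beta}]\le\Lambda G^4/\beta^3=\beta/M$. The last term of (4) is at most $2GHM^{-2}\le2v$. Hence
$$\mathbb E\|e\|_E\lesssim L\big(\|V\|_E^{1/2}+v\sqrt\mu\,\Lambda^{(1-n)/4}+v\big).\tag{8}$$
Since $V\le G^2H^2/M\le v^2\mu$, this proves (a).

*Step 2: The Fourier norm of a localized error.* Let $1\le p\le\mu$ with $p\gtrsim\max\{\mu/\ell,\mu/\Lambda\}$. Let $\eta\in C_c^\infty$ have support of measure $\lesssim Jp^{-n}$, and derivatives of order $j$ bounded by $O_j(p^j)$ for every $j\ge0$. We claim that
$$\mathbb E\|\eta e\|_*^4\lesssim\big(\Omega(\mu/\Lambda)v\big)^4J^3p^{2-2n}.\tag{9}$$

Put $\tilde\eta(\xi)=|\hat\eta(\xi)|\langle\xi/p\rangle^{n+2}$. Integration by parts and Plancherel's theorem give
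$$\tilde\eta(\xi)\lesssim Jp^{-n}\langle\xi/p\rangle^{-n-2},\qquad\int\tilde\eta(\xi)^2\langle\xi/p\rangle^2\,d\xi\lesssim Jp^{-n}.$$
Define $T(\alpha,\omega)=\int_{I_\mu}\tilde\eta(\omega-u\alpha)\,du$ and $S=Jp^{1-n}$. Then
$$T\lesssim S\Big\langle\frac{\operatorname{dist}(\omega,I_\mu\alpha)}p\Big\rangle^{-n},\qquad\int T^2\,d\omega\lesssim\mu S,\qquad\int T^2\,dU_\ell\lesssim S^2(p/\mu)^{n-1}.\tag{10}$$
The first bound follows from $\int_{\mathbb R}\langle(\omega-u\alpha)/p\rangle^{-2}du\lesssim p$. The second follows from Cauchy–Schwarz in $u$ with this same weight. For the third, combine the first with (2) at $r=2^jp$ and sum over $j\ge0$.

The Fourier transform of $\eta(x)K_{\alpha,t}(\alpha^\top x)$ is $\frac1{2\pi}\int\hat K_{\alpha,t}(u)\hat\eta(\omega-u\alpha)\,du$. For $u\in I_\mu$ we have $\|\omega\|\le2\mu\langle(\omega-u\alpha)/p\rangle$, so $w(\omega)\lesssim w(\mu)\langle(\omega-u\alpha)/p\rangle^{n+2}$. Thus $Z_i=w\,\widehat{\eta X_i}$ satisfies
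$$|Z_i(\omega)|\lesssim\frac{w(\mu)v}{\sqrt{M\mu}}\,\frac{|g(\boldsymbol\alpha_i,\boldsymbol t_i)|}G\,T(\boldsymbol\alpha_i,\omega).$$
Expanding the fourth moment of a centered independent sum gives
$$\mathbb E\|\eta e\|_*^4\lesssim\int\big(M\,\mathbb E|Z_1|^2\big)^2d\omega+M\int\mathbb E|Z_1|^4\,d\omega.$$

By Cauchy–Schwarz and (10),
$$\int\Big(\int sT^2\,dU_\ell\Big)^2d\omega\le\Big(\sup_\omega\int T^2\,dU_\ell\Big)\iint s^2T^2\,d\omega\,dU_\ell\lesssim\mu S^3(p/\mu)^{n-1}.$$
Also $\int T^4d\omega\lesssim\mu S^3$ and $\mathbb Eg^4\le\Lambda G^4$. Therefore
$$\mathbb E\|\eta e\|_*^4\lesssim\frac{w(\mu)^4v^4S^3}{\mu}\Big[(p/\mu)^{n-1}+\Lambda^{1-n}\Big].$$
Since $1/\Lambda\lesssim p/\mu$, this proves (9). Taking $\eta=\chi_0$ and $J=p=1$ proves (b).

*Step 3: Covering the peaks of the variance.* Choose an integrable $\varphi$ on $\mathbb R$ with spectrum in $[-1,1]$ and $\varphi(y)\ge\langle y\rangle^{-4}$. A multiple of the convolution of $\langle\cdot\rangle^{-4}$ with the Fejér kernel will do. By (7),
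$$V(x)\le\int W(\alpha,\alpha^\top x)\,dU_\ell,\qquad\text{where } W(\alpha,\cdot)=\frac{H^2}M\,g(\alpha,\cdot)^2*\varphi(\cdot/d).$$
We have $|\hat W(\alpha,u)|\lesssim v^2s(\alpha)$, and $\hat W(\alpha,u)=0$ for $|u|>\min\{\mu,\ell\}$. Hence
$$V\le\sum_{p\le\min\{\mu,\ell\}}V_p,\qquad V_p(x)=\frac1{2\pi}\iint\hat W(\alpha,u)\hat\psi_p(u)e^{\mathrm iu\alpha^\top x}\,du\,dU_\ell.$$

Fix a Schwartz function $\Xi$ with spectrum in $B$ and $\Xi\ge1$ on $B$. Then
$$|\widehat{\Xi V_p}(\omega)|\lesssim v^2\int s(\alpha)\,1_{\operatorname{dist}(\omega,I_p\alpha)\le1}\,dU_\ell.$$
For fixed $\alpha$, the indicator has Lebesgue integral $\lesssim p$. For fixed $\omega$, it has $U_\ell$-integral $\lesssim p^{1-n}$, by (2) and $p\le\ell$. Cauchy–Schwarz and Plancherel now give $\|\Xi V_p\|_2^2\lesssim v^4p^{2-n}$.

The function $Y=\Xi V_p$ has spectrum in $B(3p)$. Writing it as its convolution with a Schwartz kernel at scale $1/p$ gives
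$$|Y(x)|^2\lesssim p^n\int|Y(y)|^2\langle p(x-y)\rangle^{-n-1}dy.$$
Summing over the cubes $\Delta$ of a grid of side $1/p$ yields
$$\sum_\Delta\|Y\|_\Delta^2\lesssim p^n\|Y\|_2^2\lesssim v^4p^2.$$

Mark a cube of this grid if it contains a point of $B$ where $|V_p|>\tau v^2$. The number $J_p$ of marked cubes satisfies
$$J_p\lesssim(p/\tau)^2.\tag{11}$$
In particular, $J_p\ge1$ forces $p\gtrsim\tau$. At points of $B$ outside all marked cubes of all scales, $V\lesssim L\tau v^2$.

*Step 4: Removing the peaks.* For each $p$, choose a smooth $\zeta_p:\mathbb R^n\to[0,1]$ that equals $1$ on the marked cubes of side $1/p$, is supported within $1/p$ of them, and has derivatives of order $j$ bounded by $O_j(p^j)$. A mollified indicator has these properties. Put
$$\eta_p=\zeta_p\prod_{p'<p}(1-\zeta_{p'}),\qquad\chi=\sum_p\eta_p=1-\prod_p(1-\zeta_p).$$
Then $0\le\chi\le1$, and $\chi=1$ on every marked cube. Apply (8) with $E=\{x\in B:\chi(x)\ne1\}$. Since $\sqrt\mu\,\Lambda^{(1-n)/4}\le\sqrt{\mu/\Lambda}\le\sqrt\tau$, the first bound in (c) follows.

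By the Leibniz rule and $\sum_{p'\le p}p'\le2p$, each nonzero $\eta_p$ satisfies the hypotheses of Step 2 with $J=J_p$. Using (11), $n\ge4$ and $p\gtrsim\tau$, we get
$$J_p^3p^{2-2n}\lesssim\tau^{-6}p^{8-2n}\lesssim\tau^{2-2n}.$$
Take fourth roots in (9) and sum over the $O(L)$ values of $p$. This gives the second bound. ∎

### E. Correction by Uniform Samples

Let $\vartheta=0$ if $n\ge4$, and $\vartheta=1/2$ if $n\le3$.

**Lemma 3.** *Let $f\in\mathcal F$. From $\lceil3L\rceil$ independent batches from $Q_\infty$, one can build a network $\Phi$ with*
$$\mathbb E\|f-\Phi\|_B\preceq\Lambda^\vartheta\|f\|_*,\qquad\mathbb E\operatorname{size}(\Phi)\preceq\Lambda^{(n+3)/2}\|f\|_*.$$

*Proof.* Normalize $\|f\|_*=1$. We first show that one batch gives a decomposition $f=\Phi_1+r+f'$ on $B$, where $\Phi_1$ is a network, $f'\in C_c^\infty$ is real, and
$$\mathbb E\operatorname{size}(\Phi_1)\preceq\Lambda^{(n+3)/2},\qquad\mathbb E\|r\|_B\preceq\Lambda^\vartheta,\qquad\mathbb E\|f'\|_*\le\tfrac12.\tag{12}$$

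Since $\langle\omega\rangle^{-(3n+2)/4}\in L_{4/3}(\mathbb R^n)$, Hölder's inequality gives
$$\int\langle\omega\rangle|\hat f(\omega)|\,d\omega\lesssim\Lambda^{(n+3)/2}\|f\|_*.\tag{13}$$
Next, $|\hat g(\alpha,u)|\lesssim\Lambda^{(n+3)/2}q(u)b_\alpha(u)$, where
$$q(u)=\langle u\rangle^{-1/4}\langle u/\Lambda\rangle^{-1/2},\qquad b_\alpha(u)=|u|^{(n-1)/4}w(u)|\hat f(u\alpha)|.$$
Polar coordinates give $\int\|b_\alpha\|_4^4\,dU_\infty\asymp1$, while $\|q\|_4^4\lesssim L$ and $\|q\|_2^4\lesssim\Lambda$. By Plancherel, Hausdorff–Young and Hölder,
$$\|g(\alpha,\cdot)\|_2\lesssim\Lambda^{(n+3)/2}\|q\|_4\|b_\alpha\|_4,\qquad\|g(\alpha,\cdot)\|_4\lesssim\Lambda^{(n+3)/2}\|q\|_2\|b_\alpha\|_4.$$
So (6) holds with $\ell=\infty$ and some $G\asymp L\Lambda^{(n+3)/2}$.

Let $\tilde\sigma(y)=\sigma(y)\phi(y/2)$ and $K_{\alpha,t}(y)=\tilde\sigma(y-t)$. This equals $\sigma(y-t)$ for $|y|,|t|\le1$. By Lemma 1, $f=\Phi_1+e[K]$ on $B$, where
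$$\Phi_1(x)=a^\top x+b+\frac1M\sum_ig(\boldsymbol\alpha_i,\boldsymbol t_i)\sigma(\boldsymbol\alpha_i^\top x-\boldsymbol t_i).$$
The size bound in (12) follows from (13) and $\mathbb E|g|\le G$.

The distribution $\tilde\sigma''$ is a point mass at $0$ plus a $C_c^\infty$ function. Hence the $j$th derivative of the Fourier transform of $\tilde\sigma$ is $O_j(\langle u\rangle^{-2-j})$. It follows that $K*\psi_\mu$ satisfies (7) with $d=1/\mu$ and $H\asymp1/\mu$. Write $e_\mu=e[K*\psi_\mu]$ and $z=\mu/\Lambda$. In Lemma 2 we then have $v\asymp Lz^{-3/2}$.

Put the remainder from (5), which is $\preceq1$, into $r$. Let $z_0=\epsilon L^{-4}$, with $\epsilon\in(0,1)$ chosen below. Distribute the $e_\mu$ with $\mu\le M^3$ as follows.

- If $z\le z_0$, put $\chi_0e_\mu$ into $f'$. By Lemma 2(b), these terms contribute $\lesssim Lz_0^{n/2}$ to $\mathbb E\|f'\|_*$ in total.
- If $z>z_0$ and $n\le3$, put $e_\mu$ into $r$. By Lemma 2(a), these terms contribute $\lesssim L^2\Lambda^{1/2}/z_0$ to $\mathbb E\|r\|_B$ in total.
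- If $z>z_0$ and $n\ge4$, apply Lemma 2(c) with $\tau=(z/z_0)^3\ge\max\{1,z\}$. Put $(1-\chi)e_\mu$ into $r$, where it contributes $\lesssim L^3z_0^{-3/2}\preceq1$. Put $\chi e_\mu$ into $f'$, where it contributes
$$\lesssim L^2z^{n/2}\langle z\rangle^{1/2}(z/z_0)^{-3(n-1)/2}\lesssim L^2z_0^{n/2}(z/z_0)^{2-n}.$$

Summing gives $\mathbb E\|r\|_B\preceq\Lambda^\vartheta$ and $\mathbb E\|f'\|_*\lesssim L^2z_0^{n/2}\le\sqrt\epsilon$. A sufficiently small constant $\epsilon$ gives (12).

Now apply (12) to $f'$ with a fresh batch, conditionally on the first batch, and repeat. The construction is measurable, since each cutoff is determined by finitely many measurable marking decisions. After $j$ rounds, the remaining target has expected $\|\cdot\|_*$ norm at most $2^{-j}$, so the expected errors and sizes sum geometrically. After $\lceil3L\rceil$ rounds, (13) bounds the expected supremum of the remaining target by a constant times $\Lambda^{(n+3)/2}M^{-2}\le1$. ∎

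### F. Sampling on Spherical Designs

Let $f\in\mathcal F_k(1)$ be supported in $B(2)$. For dyadic $\lambda\le\Lambda$, define $f_\lambda$ by $\hat f_\lambda(\omega)=\hat f(\omega)\hat\psi_\lambda(\|\omega\|)$. Let $\ell=\ell(\lambda)$ be the dyadic number in $[40L\lambda,80L\lambda)$, and put
$$N=M\lambda^{1-n}\in[\Lambda,M],\qquad h=16L\,\#D_\ell/M.$$
Then $h\preceq1/N$, and $h\le1$ for large $M$.

Call a batch from $Q_\ell$ *good* if, for every $\alpha\in D_\ell$, the biases paired with $\alpha$ cut $[-1,1]$ into intervals of length at most $h$. A batch is good with probability at least $1-1/M$. Indeed, partition $[-1,1]$ into intervals of length between $h/4$ and $h/2$. Each pair of a direction and an interval has probability at least $2L/M$. So there are at most $M$ pairs, and each is missed with probability at most $M^{-2}$.

**Lemma 4.** *Fix a good batch from $Q_\ell$, and draw a second batch from $Q_\ell$. Then $f_\lambda=\Phi_\lambda+r_\lambda+f_\lambda'$ on $B$, where $\Phi_\lambda$ is a network on these two batches, $f'_\lambda\in C_c^\infty$ is real, and*
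$$\mathbb E\operatorname{size}(\Phi_\lambda)\lesssim\lambda^{n+2-k},\qquad\mathbb E\|r_\lambda\|_B+\mathbb E\|f'_\lambda\|_*\preceq M^{-\gamma}.$$
*In the second case of (3), $f'_\lambda=0$.*

*Proof.* Let $F$ and $g$ be associated with $f_\lambda$. Then $|\hat g(\alpha,\cdot)|\lesssim\lambda^{n+1-k}1_{I_\lambda}$. Hence $\|g\|_\infty\lesssim\lambda^{n+2-k}$ and $\|g(\alpha,\cdot)\|_2\lesssim\lambda^{n+3/2-k}$. Since $\lambda\le\Lambda$, condition (6) holds with some $G\asymp\lambda^{n+3/2-k}$.

*Step 1: Quadrature.* Up to a constant factor, $F(\alpha,\alpha^\top x)$ equals
$$\iint|u|^{n-1}\hat\psi_\lambda(u)f(y)e^{\mathrm iu\alpha^\top(x-y)}\,dy\,du.$$
For $x\in B$, the phase has absolute value at most $6\lambda$. The exponential therefore differs from its Taylor polynomial of degree $\ell$ by at most $(6\lambda)^{\ell+1}/(\ell+1)!\le2^{-\ell}\le M^{-4}$. That polynomial in $\alpha$ has the same integral under $U_\ell$ and $U_\infty$. Thus
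$$\|f_\lambda-f_\lambda^{(\ell)}\|_B\lesssim\lambda^nM^{-4}\le M^{-3}.$$
Put this difference into $r_\lambda$.

*Step 2: Interpolation.* For $\alpha\in D_\ell$, take as knots $\pm1$ and the biases paired with $\alpha$ in the good batch. For $t$ between consecutive knots $t_-<t_+$, put
$$\Pi_{\alpha,t}(y)=\frac{t_+-t}{t_+-t_-}\sigma(y-t_-)+\frac{t-t_-}{t_+-t_-}\sigma(y-t_+),\qquad K_{\alpha,t}=\sigma(\cdot-t)-\Pi_{\alpha,t}.$$
The function $K_{\alpha,t}$ is supported in $[t_-,t_+]$, is $1$-Lipschitz, and is bounded by $h$. Its second derivative is a measure of total variation at most $2$.

By Lemma 1, $f_\lambda^{(\ell)}=\Phi_\lambda+e[K]$ on $B$, where
$$\Phi_\lambda(x)=a^\top x+b+\int g(\alpha,t)\Pi_{\alpha,t}(\alpha^\top x)\,dQ_\ell+\sum_iX_i(x)$$
and the $X_i$ use the second batch. Neurons with bias $\pm1$ are affine on $B$. So $\Phi_\lambda$ agrees on $B$ with a network on the two batches, of size $\lesssim\lambda^{n+2-k}$. It remains to treat $e[K]$.

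*Step 3: The second case of (3).* We have $V\le\|g\|_\infty^2h^3/M$. Apply (4) with $H=h$, $H'=1$ and a bound $\beta\asymp\lambda^{n+2-k}$ for $\|g\|_\infty$. This gives
$$\mathbb E\|e[K]\|_B\preceq\lambda^{n+2-k}N^{-3/2}M^{-1/2}=\lambda^{(5n+1)/2-k}M^{-2}\le M^{-\gamma}.$$
The last inequality follows by checking $\lambda=1$ and $\lambda=\Lambda$. Put all of $e[K]$ into $r_\lambda$.

*Step 4: The first case of (3).* Put the remainder from (5) into $r_\lambda$. We verify (7) for $K*\psi_\mu$ with $\mu\le M^3$.

If $\mu\le N$, then $\|K_{\alpha,t}\|_1\le h^2$ gives
$$|K_{\alpha,t}*\psi_\mu(y)|\lesssim h^2\mu\langle\mu h\rangle^2\langle\mu(y-t)\rangle^{-2},\qquad|\hat K_{\alpha,t}|\le h^2.$$
So (7) holds with $d=1/\mu$ and $H\preceq\mu/N^2$.

If $\mu>N$, then $\hat\psi_\mu$ vanishes near $0$, so $\psi_\mu=\tilde\psi_\mu''$ with $|\tilde\psi_\mu(y)|\lesssim\mu^{-1}\langle\mu y\rangle^{-2}$. Moving both derivatives onto $K_{\alpha,t}$ gives
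$$|K_{\alpha,t}*\psi_\mu(y)|\lesssim\mu^{-1}\langle Nh\rangle^2\langle N(y-t)\rangle^{-2},\qquad|\hat K_{\alpha,t}(u)|\le2u^{-2}.$$
So (7) holds with $d=1/N$ and $H\preceq1/\mu$.

Let $\bar\mu=\max\{\mu,N\}$. In both ranges,
$$v\preceq\frac{G}{N^{3/2}M^{1/2}}\cdot\frac N{\bar\mu}\asymp\lambda^{5n/2-k}M^{-2}\,\frac N{\bar\mu}.$$
Take $\tau=(\bar\mu/\Lambda)^{(n+4)/n}$. Since $\bar\mu/\Lambda\ge N/\Lambda=(\Lambda/\lambda)^{n-1}$, we have
$$\tau\ge\frac{\bar\mu}\Lambda\Big(\frac\Lambda\lambda\Big)^{4(n-1)/n}\ge\frac{\bar\mu}\lambda\ge\max\{1,\mu/\ell,\mu/\Lambda\}.$$
Thus Lemma 2(c) applies to $e[K*\psi_\mu]$. Put the part multiplied by $1-\chi$ into $r_\lambda$, and the part multiplied by $\chi$ into $f'_\lambda$.

Because $\Omega(\mu/\Lambda)\lesssim\tau^{n/2}$, both bounds in Lemma 2(c) are $\preceq v\sqrt\tau$. Since $(n+4)/(2n)\le1$,
$$v\sqrt\tau\preceq\lambda^{5n/2-k}M^{-2}\Big(\frac N\Lambda\Big)^{(n+4)/(2n)}=\Lambda^{n/2-k}\Big(\frac\lambda\Lambda\Big)^{k_n-k}\le M^{-\gamma}.$$
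Here we used $k_n=\frac{5n}2-\frac{(n-1)(n+4)}{2n}$. Summing over the $O(L)$ values of $\mu$ completes the proof. ∎

### G. Proof of Theorem 1

Rescale so that $R=1$, and replace $f$ by $\chi_0f$. Since $\hat\chi_0$ is Schwartz and $\langle\omega\rangle\le\langle\omega-\xi\rangle\langle\xi\rangle$, these operations change $\rho$ by a factor depending only on $n,k,R$. We may therefore assume that $f\in\mathcal F_k(1)$ is supported in $B(2)$.

*Step 1: Building the network from batches.* Suppose we have two batches from $Q_{\ell(\lambda)}$ for each dyadic $\lambda\le\Lambda$, and $\lceil3L\rceil$ batches from $Q_\infty$, all independent. With probability $1-O(L/M)$, the first batch for every $\lambda$ is good. Condition on such first batches and apply Lemma 4.

The function $f_{\rm hi}=f-\sum_{\lambda\le\Lambda}f_\lambda$ has spectrum in $\|\omega\|\ge\Lambda/2$. Since $k>n+2$,
$$\|f_{\rm hi}\|_*^4\lesssim\Lambda^{-2n-8}\int_{\Lambda/2}^\infty r^{4n+7-4k}\,dr\lesssim\Lambda^{2n-4k}.$$
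Hence $f'=f_{\rm hi}+\sum_\lambda f'_\lambda$ lies in $\mathcal F$ and satisfies $\mathbb E\|f'\|_*\preceq\Lambda^{n/2-k}$ in both cases of (3).

Apply Lemma 3 to $f'$, conditionally on the design batches. The resulting network has expected error $\preceq\Lambda^{\vartheta+n/2-k}\le M^{-\gamma}$. Its expected size is $\preceq\Lambda^{n+3/2-k}\le\Lambda^{-1/2}$, and hence $\lesssim1$. Add the networks $\Phi_\lambda$, whose size bounds are summable. By Markov's inequality, with overall probability at least $3/4$ we obtain a network with
$$\|f-\Phi\|_B\preceq M^{-\gamma},\qquad\operatorname{size}(\Phi)\lesssim1.\tag{14}$$

*Step 2: Finding the batches in the sample.* Write $P=\kappa P_*+(1-\kappa)P'$ for a density $P'$, and generate each sample together with its latent variables. This is harmless, because the existence of the desired network depends only on the $(\boldsymbol\alpha_i,\boldsymbol t_i)$.

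A sample has *type $\infty$* if it comes from the uniform half of $P_*$. It has *type $2^j$* if it comes from the other half, with index $j$ and with $l\ge l_0=\lceil2\log_2M\rceil$. Type $\infty$ has probability $\kappa/2$. The types $\ell(\lambda)=2^j$ are distinct, and each has probability
$$\frac\kappa{2j(j+1)l_0}\gtrsim\kappa L^{-3}.$$

Given the types, the samples are independent, and those of type $\infty$ have law $Q_\infty$. For those of type $\ell$, the pair $(\boldsymbol\theta_i,\boldsymbol t_i)$ has law $Q_\ell$, and $\|\boldsymbol\alpha_i-\boldsymbol\theta_i\|\le M^{-2}$.

Take $M=\lfloor c\kappa m/(\log m)^3\rfloor$ with $c>0$ a small constant. For large $m$, Chernoff's bound shows that all batches needed in Step 1 are available with probability at least $3/4$. Build the network in (14) using the directions $\boldsymbol\theta_i$ for the design batches, and then replace them by the $\boldsymbol\alpha_i$. This changes the network on $B$ by at most $M^{-2}\operatorname{size}(\Phi)\lesssim M^{-\gamma}$. Unused neurons receive coefficient zero.

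This proves the theorem for $\nu=1/2$ and large $m$. For bounded $m$, the zero network suffices after enlarging $C_1$.

*Step 3: Raising the probability.* Let $q=\lceil\log_2(1/\nu)\rceil\lesssim\log(2/\nu)$. If $m<2q$, the zero network again suffices. Otherwise, form $q$ disjoint groups of $\lfloor m/q\rfloor$ samples. The groups are independent, and each succeeds with probability at least $1/2$. At least one succeeds with probability at least $1-\nu$. ∎

### H. Proof of Theorem 2

Again take $R=\rho=1$. A fixed positive multiple of $\chi_0(x)x_1^2$ lies in $\mathcal F_k(1)$. On the first coordinate axis, a network has at most $m$ breakpoints, so it is affine on a subinterval of $[-1,1]$ of length at least $2/(m+1)$. Its error there is $\gtrsim m^{-2}$.

For the other bound, let $\lambda\ge2$, and let $y_1,\dots,y_Z$ be the points of $\lambda^{-1}\mathbb Z^n\cap B$. Then $Z\asymp\lambda^n$. Fix a real $\eta\in C_c^\infty$ supported in $B(1/2)$ with $\eta(0)=1$. For $\varepsilon\in\{\pm1\}^Z$, put
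$$f_\varepsilon(x)=\delta\sum_j\varepsilon_j\eta(\lambda(x-y_j)),\qquad\text{so that}\qquad\hat f_\varepsilon(\omega)=\delta\lambda^{-n}\hat\eta(\omega/\lambda)\sum_j\varepsilon_je^{-\mathrm i\omega^\top y_j}.$$

The last sum is $Z$-Lipschitz and has period $2\pi\lambda$ in each coordinate. Apply Hoeffding's inequality on a $1/Z$-net of a period cube. It shows that, for at least half of all $\varepsilon$, the supremum of this sum is $\lesssim\sqrt{Z\log\lambda}$. Also $|\hat\eta(\omega/\lambda)|\lesssim\lambda^k\langle\omega\rangle^{-k}$. So, for a suitable
$$\delta\asymp\lambda^{n/2-k}(\log\lambda)^{-1/2},$$
at least $2^{Z-1}$ of the $f_\varepsilon$ lie in $\mathcal F_k(1)$. If each of them had a network approximation with error below $\delta$, networks would realize $2^{Z-1}$ sign patterns on the $y_j$.

By Sauer's lemma, $Z$ linear forms on $\mathbb R^D$ have at most $(Z+1)^D$ patterns of positivity. The $m$ neurons therefore have at most $(Z+1)^{m(n+1)}$ joint activation patterns on the $y_j$. Given one such pattern, the values $\Phi(y_j)$ are linear in the $(m+1)(n+1)$ coordinates of $a,b,c_i\alpha_i,c_it_i$. We would thus have
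$$2^{Z-1}\le(Z+1)^{(2m+1)(n+1)}.$$
This fails when $\lambda^n=Cm\log m$ with $C$ large. For that choice, $\delta\asymp m^{1/2-k/n}(\log m)^{-k/n}$. ∎

## IV. Application

### A. Setup and Existing Results

Consider the plant $\dot x=\mathsf Ax+\mathsf B(u+f(x))$, where $\mathsf A$ and $f:\mathbb R^n\to\mathbb R^q$ are unknown. The state should track the reference model $\dot x^r=\mathsf A_rx^r+\mathsf B_rr$, which is controllable and has Hurwitz $\mathsf A_r$ and bounded input $r$. Assume that $\mathsf A+\mathsf BK_x=\mathsf A_r$ and $\mathsf BK_r=\mathsf B_r$ for some gains $K_x,K_r$. Let $\mathsf P,\mathsf Q$ be positive definite with $\mathsf A_r^\top\mathsf P+\mathsf P\mathsf A_r=-\mathsf Q$.

We use the following result of [1, Chapter 12], in the form given in [2, Theorem 2]. Let $\Psi$ be a feature vector, and let $R\ge4\|\mathsf P\|\|\mathsf Q^{-1}\|\epsilon_0+\sup_t\|x_t^r\|$. Suppose that some unknown matrix $\Theta$ and some known function $\epsilon_{\max}$ satisfy
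$$\|f(x)-\Theta\Psi(x)\|\le\epsilon_0\ \text{ on }B(R),\qquad\|f(x)-\Theta\Psi(x)\|\le\epsilon_{\max}(x)\ \text{ on }\mathbb R^n.\tag{15}$$
Then there is an adaptive law under which the state eventually stays in $B(R)$ and the tracking error is eventually at most $4\|\mathsf P\|\|\mathsf Q^{-1}\|\epsilon_0$.

### B. Guaranteed Approximations for the Nonlinearity

**Lemma 5.** *Suppose that every entry of $f$ lies in $\mathcal F_k(\rho)$. Let $\Psi(x)$ list $1$, the entries of $x$, and $m\ge2$ neurons $\sigma(\boldsymbol\alpha_i^\top x-\boldsymbol t_i)$ sampled as in Theorem 1. If*
$$\frac m{(\log m)^{C_2/\gamma}}\ge\left(\frac{C_1\rho\sqrt q}{\epsilon_0}\right)^{1/\gamma}\log\frac{2q}\nu,$$
*then with probability at least $1-\nu$, some $\Theta$ satisfies (15) with $\epsilon_{\max}(x)=C_3\rho\sqrt q\,(1+\|x\|)$. Here $C_3=C_3(n,k,R,\kappa)$.*

*Proof.* Apply Theorem 1 to each entry of $f$ with failure probability $\nu/q$. By a union bound, with probability at least $1-\nu$ all entries have error at most $\epsilon_0/\sqrt q$ on $B(R)$. For the global bound, each entry of $f$ is $\lesssim\rho$ in absolute value, and $|\Phi(x)|\le\operatorname{size}(\Phi)(1+R+\|x\|)$. ∎

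Under the smoothness assumption of [2] and for $n\ge4$, a width of order $\epsilon_0^{-2n/(n+6)}$ therefore suffices, up to logarithms. For a plant with four states, this is $\epsilon_0^{-4/5}$ in place of $\epsilon_0^{-2}$.

## V. Conclusion and Future Directions

For $n\ge4$, independent samples from one fixed density approximate the class of [2] uniformly with the same exponent as fully trained networks. The same holds in every dimension when $k\ge(5n+1)/2$.

Below that smoothness, the exponents in Theorems 1 and 2 still differ by up to $1/(2n)$ when $n\in\{2,3\}$, or when $n\ge4$ and $k>k_n$. We do not know the optimal exponent for random hidden layers in those cases. Other open questions are the correct power of the logarithm, the dependence of the constants on $n$, and whether one draw of the hidden layer can serve the whole class at the same rate.
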